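# Generalization error in high-dimensional perceptrons: All convex losses at once, and beyond the proportional regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubin, Krzakala, Lu and Zdeborová showed that three scalar equations give the generalization error of an $\ell_2$ regularized convex classifier trained on $n$ Gaussian samples in dimension $d$. Their theorem fixes the loss, the regularization strength and $\alpha=n/d$ before taking the limit. We lift these restrictions. First, we prove that the formula holds on a single event for all convex losses and all strengths, with a finite-size bound that depends on neither. Both may therefore be chosen after seeing the data. The result extends to all separable convex regularizers under one non-degeneracy condition. Second, for the sign teacher and non-increasing losses, we prove the formula with *relative* error $O((\log n)^{3/2}d^{-1/4})$, with absolute constants, for all $d\le n\le\exp(cd^{1/6})$. Third, we deduce the generalization rate of hinge and logistic regression along the whole regularization path.

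## 1 Introduction

Exact formulas for the test error in teacher-student models are mostly used to optimize over losses and to extract rates at large sample size. Neither use is covered by a limit theorem for one loss and one ratio $n/d$, such as [1, Thm. 2.2]. The loss ranges over an infinite-dimensional, non-compact class. Moreover, the error can be as small as $d/n$, so an additive approximation says little when $n\gg d$. This paper gives versions of the theorem that support both uses.

**Synthetic data model —** Let $X\in\mathbb R^{n\times d}$, $d\ge2$, have iid standard normal entries, and put $A=X/\sqrt d$. The teacher $w^\star$ has iid coordinates with law $P_{w^\star}$, which has unit second moment and is not a point mass. The labels lie in a finite set and are drawn independently as
$$y_i\sim P_{\rm out}(\cdot\mid (Aw^\star)_i).$$
The *sign teacher* is $y=\operatorname{sign}(Aw^\star)$. For vectors of any length we write $|x|=\|x\|_2/\sqrt d$. We set $\theta=w^\star/|w^\star|$ (any vector with $|\theta|=1$ if $w^\star=0$) and $s=A\theta$. For labels $\pm1$, $e_g(w)$ is the probability that $\operatorname{sign}(x\cdot w)$ misclassifies a fresh sample.

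**Empirical Risk Minimization —** The estimator minimizes
$$\sum_{i=1}^n l\big(y_i,(Aw)_i\big)+\sum_{j=1}^d r(w_j).\tag{1}$$
Here $l(y,\cdot)$ and $r$ are closed proper convex functions, possibly taking the value $+\infty$. The $\ell_2$ case is $r(x)=\lambda x^2/2$ with $\lambda>0$. We call $(w,u)$ a *stationary pair* if
$$-u_i\in\partial l\big(y_i,(Aw)_i\big),\qquad (A^\top u)_j\in\partial r(w_j)\qquad\text{for all }i,j.\tag{2}$$
Such a $w$ minimizes (1). Conversely, every minimizer has a multiplier $u$ under Slater's condition, and in particular when $l$ is finite.

**Related works —** The theorem of [1] rests on Gordon's inequality [2] in the convex form of [3]; closely related results are in [4, 5]. It has been extended to general covariances, with finite-size bounds [6], to non-Gaussian features [7], to some non-convex losses [8] and to matrix variables [9]. These results take $n\asymp d$ or $n=O(d)$, and an objective specified in advance. In [9] the convergence of optimal values is uniform over deterministic objectives, but the supremum is outside the probability.

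Data-driven tuning has been justified over a compact range of Lasso parameters [10], and over finite families of smooth losses with strongly convex penalties [11]. Formulas with relative error are known for least squares problems [12, 13].

The closest precedents for our method are the one-sided bounds of [14, 15], which hold for all weight vectors. In particular, Montanari and Zhou [15] use Gordon's inequality to place every projection of Gaussian data in a Wasserstein ball, and our Lemma I.1 is a form of their idea. Our additional step is to apply it to both $A$ and $A^\top$. At a stationary pair of any convex problem, both bounds must then be almost tight.

**Main contributions —** Sec. 2 states the two uniform theorems. Sec. 3 derives learning curves that are valid when $n/d$ diverges with $d$. For a class of losses containing hinge and logistic, it answers the question raised in [1] of when the error decays as $\alpha^{-1}$ and when as $\alpha^{-1/2}$. Sec. 4 shows that a convex loss follows the Bayes learning curve over the same range. We treat only isotropic Gaussian inputs, and we do not claim that the exponent $1/4$ is optimal.

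## 2 Main technical results

Let $S,G,\Xi$ be standard normal and $W^\star\sim P_{w^\star}$, all independent, and let $Y\sim P_{\rm out}(\cdot\mid S)$. Labels of probability zero are discarded. Given scalars $(m,q,\Sigma,\hat m,\hat q,\hat\Sigma)$, put $\delta=\sqrt{q-m^2}$ and
$$\omega=mS+\delta G,\qquad U=\frac{\operatorname{prox}_{\Sigma l(Y,\cdot)}(\omega)-\omega}{\Sigma},$$
$$\gamma=\hat mW^\star+\sqrt{\hat q}\,\Xi,\qquad W=\arg\min_x\Big\{r(x)+\tfrac12\hat\Sigma x^2-\gamma x\Big\}.$$
A *solution* for $(l,r)$ has $\delta,\hat q,\Sigma>0$, $\hat\Sigma\ge0$ and
$$\begin{aligned}m&=\mathbb E[W^\star W],& q&=\mathbb EW^2,&\Sigma&=\mathbb E[\Xi W]/\sqrt{\hat q},\\ \hat m&=\alpha\mathbb E[SU]+m\hat\Sigma,&\hat q&=\alpha\mathbb EU^2,&\hat\Sigma&=-\alpha\mathbb E[GU]/\delta.\end{aligned}\tag{3}$$
We allow $\hat\Sigma=0$ only for strongly convex $r$. These are the six replica equations of [1]. In the $\ell_2$ case $\lambda\Sigma+\Sigma\hat\Sigma=1$, and for $l(y,z)=\ell(yz)$ they reduce to the three equations of [1, Thm. 2.2].

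The accuracy of the formula is governed by a sampling error that does not involve $l$ or $r$. For $\varepsilon>0$, define two sets using the Wasserstein distance $\mathsf W_2$.

- $\mathcal C$ consists of the $g\in\mathbb R^n$ such that, for each $y$, the empirical law of $(s_i,g_i)$ over $\{i:y_i=y\}$ is within $\varepsilon$ of the law of $(S,G)$ given $Y=y$.
- $\mathcal D$ consists of the $\xi\in\theta^\perp$ such that the empirical law of $(\theta_j,\xi_j)$ is within $\varepsilon$ of the law of $(W^\star,\Xi)$.

Draw fresh standard Gaussian vectors $g\in\mathbb R^n$ and $\xi\in\theta^\perp$. Let $p_{n,d}(\varepsilon)$ be the probability that $g\notin\mathcal C$, or $\xi\notin\mathcal D$, or some class size $n_y$ has $|n_y/d-\alpha\mathbb P(Y=y)|>\varepsilon$.

By the law of large numbers, $p_{n,d}(\varepsilon)\to0$ when $d\to\infty$ and $n/d\to\alpha$. For the sign teacher with Gaussian weights and $n=\lfloor\alpha d\rfloor$, we have $p_{n,d}(C\log d/\sqrt d)\le1/d$. This follows from Gaussian concentration and the bound $\mathbb E\mathsf W_2^2\le C(\log N)^2/N$ for the empirical law of $N$ standard Gaussian points in the plane [16].

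**Theorem 2.1 (All convex losses at once).** *Fix $\alpha$, $P_{w^\star}$, $P_{\rm out}$ and $\kappa\in(0,1/2]$. There are $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the following holds with probability at least $1-5p_{n,d}(\varepsilon)$, simultaneously for every $(l,r)$, every stationary pair and every solution of (3).*

*(i) If $w\ne0$, $u\ne0$ and $\Sigma\hat\Sigma\ge\kappa$, then*
$$\mathsf W_2\Big(\frac1d\sum_j\delta_{(\theta_j,\,w_j/|w|)},\ \operatorname{Law}\big(W^\star,W/\sqrt q\big)\Big)\le C\sqrt\varepsilon .$$
*For labels $\pm1$, also $|e_g(w)-\mathbb P(Y\ne\operatorname{sign}\omega)|\le C\sqrt\varepsilon$.*

*(ii) In the $\ell_2$ case these bounds hold whenever $w\neq0$, for every $\lambda>0$ and with no condition on $\Sigma\hat\Sigma$. If $\lambda\Sigma\ge\kappa$, then $w\neq 0$ and $\big||w|/\sqrt q-1\big|\le C\sqrt\varepsilon$.*

The proof is in SM II. Taking one loss and one $\lambda$ in (ii) recovers the fixed point formula of [1, Thm. 2.2].

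The condition in (i) cannot simply be dropped. Take the sign teacher with Gaussian weights, $l=-yz$, and the regularizer whose conjugate has derivative $x+M(x-d)_+$. Then $\hat\Sigma=0$. With high probability the minimizer is $A^\top y$ for every $M$, and it has a positive limiting correlation with $w^\star$. The predicted correlation tends to $0$ if $M$ grows fast enough with $d$.

We next let $\alpha=n/d$ be arbitrary. Consider the sign teacher, $\ell_2$ regularization and $l(y,z)=\ell(yz)$. Call $\ell$ a *margin loss* if it is closed, proper, convex and non-increasing, with $\ell(0)>\inf\ell$. The hinge, logistic and exponential losses qualify, and so does the hard-margin constraint. The minimizer $\hat w$ is unique. Moving along $w^\star$ shows that $\hat w\ne0$ and that Slater's condition holds.

With $T=|S|$ and $f=\operatorname{prox}_{\tau\ell}-\mathrm{id}$, the equations of [1] read
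$$\alpha\mathbb Ef(\mu T+\delta G)^2=\delta^2,\quad \alpha\mathbb E|f'(\mu T+\delta G)|=1-\lambda\tau,\quad\alpha\mathbb E[Tf(\mu T+\delta G)]=\lambda\tau\mu.\tag{4}$$

**Theorem 2.2 (Relative error beyond the proportional regime).** *For every margin loss and $\lambda>0$, (4) has a solution with $\mu,\delta,\tau>0$. There are absolute constants $c,C>0$ such that, if $d\le n\le\exp(cd^{1/6})$, then with probability at least $1-C/n$,*
$$\left|\frac{e_g(\hat w)}{\pi^{-1}\arctan(\delta/\mu)}-1\right|\le C\,\frac{(\log n)^{3/2}}{d^{1/4}}$$
*simultaneously for all margin losses, all $\lambda>0$ and all such solutions.*

The proof is in SM III.

## 3 Generalization errors

We stay in the setting of Theorem 2.2. The function $f$ is non-negative, non-increasing and 1-Lipschitz. Write $\phi,\Phi$ for the normal density and distribution function, and $p_0=\sqrt{2/\pi}$. Integration by parts gives $\mathbb E[TF(T)]-\mathbb EF'(T)=p_0F(0)$. Given the third equation of (4), the second is therefore equivalent to
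$$\mu=\alpha p_0\,\mathbb Ef(\delta G).\tag{5}$$
Replacing $(\ell,\lambda)$ by $(\tau\delta^{-2}\ell(\delta\,\cdot),\lambda\tau)$ only rescales $\hat w$, and it makes $\delta=\tau=1$. We call such a solution *normalized*. Lemma III.1 shows that $\rho=\mu/\delta$ satisfies $c\le\rho\le C\alpha$, and that $f(0)\le C$ after normalization.

**Max-margin estimation —** The next constant appears in [1] in the iterated limit $d\to\infty$, then $\alpha\to\infty$.

**Corollary 3.1.** *Let $k\in(0,1)$ solve $k^3\Phi(k)=(1-k^2)\phi(k)$. If $n/d\to\infty$ and $\log n=o(d^{1/6})$, the max-margin classifier satisfies, in probability,*
$$\frac nd\,e_g(\hat w)\to\frac1{\pi p_0\,(k\Phi(k)+\phi(k))}\approx0.500 .$$

*Proof.* For the constraint $z\ge1$, the normalized function is $f(t)=(k_\alpha-t)_+$ with $0<k_\alpha\le C$. By (5), $\rho=\alpha p_0\mathbb E(k_\alpha-G)_+\to\infty$. At any limit point $k$ of $k_\alpha$, the first equation of (4) becomes $\mathbb E(k-G)_+^3=3\mathbb E(k-G)_+$. This is the stated equation, which has one non-negative root. ∎

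**Hinge and logistic estimation —** Both losses satisfy the hypotheses of the following result.

**Corollary 3.2 (Rates along the regularization path).** *Let $\ell$ be a Lipschitz margin loss with $\int_0^\infty z|\ell'(z)|\,dz<\infty$. Decrease $c$ in Theorem 2.2 if necessary. On the event of that theorem, for all $\lambda>0$,*
$$e_g(\hat w)\asymp\alpha^{-1}\big(1+\alpha^2\min(\lambda,\alpha)\big)^{1/6},$$
*with constants depending only on $\ell$.*

Thus the rate is $\alpha^{-1}$ exactly when $\lambda=O(\alpha^{-2})$. It is $\alpha^{-2/3}$ for fixed $\lambda$, and it is $\alpha^{-1/2}$ exactly when $\lambda\gtrsim\alpha$.

*Proof.* We have $e_g\asymp1/\rho$. Let $F=f/\tau$, so that $-F(x)\in\partial\ell(x+\tau F(x))$. Choose $z_1>0$ with $\ell'(z_1)<0$. Then
$$\min\{|\ell'(z_1)|,(z_1-x)/\tau\}\le F(x)\le|\ell'(x)|.$$
The lower bound and (5) give $\mu\gtrsim\alpha\min(\tau,1+\delta)$. Evaluate $F$ at $\mu T+\delta G$. The upper bound and the bounded density of $T$ give
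$$\mathbb EF^2\lesssim\min\{1,(1+\delta)/\mu\},\qquad\mathbb E[TF]\lesssim\min\{1,(1+\delta)^2/\mu^2\}.$$
If $\delta>\tau$, then $\delta^2=\alpha\tau^2\mathbb EF^2\lesssim\tau(1+\delta)$. Hence $\delta\lesssim1+\tau$ in all cases.

Suppose $\tau>1$. Then $\mu\gtrsim\alpha(1+\delta)$, so $\rho\asymp\alpha$ and $\lambda=\alpha\mathbb E[TF]/\mu\lesssim\alpha^{-2}$, as claimed.

Suppose $\tau\le1$. Then $\delta\lesssim1$, $\mu\asymp\alpha\tau$, and $F\gtrsim1$ on $(-\infty,z_1/2]$. Hence $\mathbb EF^2\asymp(1+\mu)^{-1}$ and $\mathbb E[TF]\asymp(1+\mu)^{-2}$. By (4), $\rho^2\asymp\alpha(1+\mu)$ and $\lambda\mu(1+\mu)^2\asymp\alpha$. Therefore $\lambda\gtrsim\alpha^{-2}$ and $1+\mu\asymp(\alpha/\min(\lambda,\alpha))^{1/3}$, which gives the claim. ∎

## 4 Reaching Bayes optimality

Put $h=\phi/\Phi$ and $R=\sqrt{1+\rho^2}$. With $q_{\rm b}=\rho^2/R^2$, the Bayes equations for the sign teacher with Gaussian weights [1, Thm. 2.4] become
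$$\rho^2=\alpha p_0R\,\mathbb Eh(\rho G/R),\qquad e_g^{\rm bayes}(\alpha)=\pi^{-1}\arctan(1/\rho).$$
This is the optimal limiting error at fixed $\alpha$ [17], and $\alpha e_g^{\rm bayes}(\alpha)\to1/(\pi p_0\mathbb Eh(G))\approx0.4417$. The loss below comes from matching the Bayes update, as in [1, 18, 19]. What we add is a finite-size guarantee that allows $n/d$ to diverge.

**Corollary 4.1.** *There are a convex margin loss and a strength $\lambda$, both depending on $\alpha$, such that on the event of Theorem 2.2,*
$$e_g(\hat w)=e_g^{\rm bayes}(n/d)\,\big(1+O((\log n)^{3/2}d^{-1/4})\big).$$

*Proof.* Let $f(t)=(R/\rho)h(\rho t/R)$. Since $-1<h'<0$, the map $\mathrm{id}+f$ is non-decreasing and 1-Lipschitz. It is therefore the proximal map of a closed convex $\ell$, which is a margin loss because $f>0$.

Take $(\mu,\delta,\tau)=(\rho,1,1)$. The Bayes equation is exactly (5). The density of $\rho T+G$ is $2\phi(t/R)\Phi(\rho t/R)/R$, and its product with $f(t)$ is $p_0\phi(t)/\rho$. Hence $\alpha\mathbb Ef(\rho T+G)^2=\alpha p_0\mathbb Ef(G)/\rho=1$. Define $\lambda>0$ by the third equation of (4), and apply Theorem 2.2. ∎

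## References

1. B. Aubin, F. Krzakala, Y. M. Lu, L. Zdeborová. Generalization error in high-dimensional perceptrons: Approaching Bayes error with convex optimization. arXiv:2006.06560.
2. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
3. C. Thrampoulidis, E. Abbasi, B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory*, 2018.
4. F. Salehi, E. Abbasi, B. Hassibi. The impact of regularization on high-dimensional logistic regression. NeurIPS 2019.
5. H. Taheri, R. Pedarsani, C. Thrampoulidis. Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. arXiv:2006.08917.
6. B. Loureiro et al. Learning curves of generic features maps for realistic datasets with a teacher-student model. NeurIPS 2021.
7. A. Montanari, B. Saeed. Universality of empirical risk minimization. COLT 2022.
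8. M. Vilucchio et al. Asymptotics of non-convex generalized linear models in high-dimensions. arXiv:2502.20003.
9. R. Ghane, V. Malik, B. Hassibi. A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.
10. L. Miolane, A. Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 2021.
11. P. C. Bellec, Y. Shen. Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. arXiv:2107.05143.
12. Q. Han. Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions. *Ann. Statist.*, 2023.
13. C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
14. L. Zhou, F. Koehler, P. Sur, D. J. Sutherland, N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. NeurIPS 2022.
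15. A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions. arXiv:2206.06526.
16. M. Ledoux. On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI*, 2017.
17. J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
18. O. Kinouchi, N. Caticha. Learning algorithm that gives the Bayes generalization limit for perceptrons. *Phys. Rev. E*, 1996.
19. M. Advani, S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. NeurIPS 2016.
20. G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.*, 2023.

# Supplementary material

## I Gordon's inequality without a loss

We use the following result of [2]. Let $(X_{ij})$ and $(Y_{ij})$ be centered Gaussian arrays. Suppose that $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$, with equality when $i=l$. Then for all thresholds $t_{ij}$,
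$$\mathbb P(\forall i\,\exists j:X_{ij}\ge t_{ij})\ge\mathbb P(\forall i\,\exists j:Y_{ij}\ge t_{ij}).$$
It extends by approximation to continuous processes on compact sets.

**Lemma I.1.** *Let $B\in\mathbb R^{n\times k}$ be standard Gaussian, and let $\mathcal C\times\mathcal D\subset\mathbb R^n\times\mathbb R^k$ be compact with Gaussian measure $1-p$. With probability at least $1-4p$, for all unit vectors $v,a$ there are $g,g'\in\mathcal C$ and $\xi,\xi'\in\mathcal D$ with*
$$\|Bv-g\|\le\xi\cdot v,\qquad\|B^\top a-\xi'\|\le-g'\cdot a .$$

*Proof.* Assume $p<1$. For $\eta>0$, let $E_\eta$ be the compact set of $(v,z)$ with $\|v\|=1$, $\|z\|\le1/\eta$ and $\operatorname{dist}(z,\mathcal C)\ge\max_{\xi\in\mathcal D}\xi\cdot v+\eta$.

Take independent standard Gaussians $\gamma_0,g,\xi$. Compare $a\cdot Bv+\gamma_0$ with $a\cdot g-\xi\cdot v$, using outer index $(v,z)\in E_\eta$, inner index $a$ and thresholds $a\cdot z+\eta$. The covariance difference is $(1-a\cdot a')(1-v\cdot v')$, which is non-negative and vanishes when $v=v'$. Hence
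$$\mathbb P\Big(\min_{E_\eta}\|Bv-z\|+\gamma_0\ge\eta\Big)\ge\mathbb P(g\in\mathcal C,\ \xi\in\mathcal D)=1-p.$$
The event on the left fails if $\gamma_0\le0$ and some $(v,Bv)$ lies in $E_\eta$. Such a $v$ therefore exists with probability at most $2p$. Let $\eta\downarrow0$, and repeat with $(B^\top,\mathcal D,-\mathcal C)$. ∎

## II Proof of Theorem 2.1

Let $B$ be the restriction of $X$ to $\theta^\perp$. Given $(w^\star,s,y)$, it is standard Gaussian. Freeze the data on the event where Lemma I.1 and the class-size bounds hold, which has probability at least $1-5p_{n,d}(\varepsilon)$. Constants depend only on $\alpha,P_{w^\star},P_{\rm out},\kappa$. For random variables, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_\alpha=\sqrt\alpha\|\cdot\|$.

Replacing $(l,r)$ by $(l(y,a\,\cdot),r(a\,\cdot))/(aa')$ sends $(w,u)$ to $(w/a,u/a')$. It acts likewise on solutions, and preserves $\Sigma\hat\Sigma$ and $\lambda\Sigma$. We may thus normalize a pair to $|w|=|u|=1$, or a solution to $q=\hat q=1$.

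### II.1 Primal and dual states

Let $|w|=|u|=1$, with no stationarity assumed. Put $m=w\cdot\theta/d$, $\delta=\sqrt{1-m^2}$ and $b=s\cdot u/d$. Lemma I.1 provides $g,g',\xi,\xi'$ with
$$|Aw-ms-\delta g|\le\Sigma:=\xi\cdot w/d\le2\delta,\qquad|A^\top u-b\theta-\xi'|\le\Gamma:=-g'\cdot u/d\le C.$$
By the definition of $\mathcal C$, we can construct indices $I,I'$, each uniform on the class of $Y$ given $Y$, such that $(s_I,g_I)$ and $(s_{I'},g'_{I'})$ are within $\varepsilon$ of the same $(S,G)$ in $L^2$. Likewise, take uniform indices $J,J'$ with $(\theta_J,\xi_J)$ and $(\theta_{J'},\xi'_{J'})$ within $\varepsilon$ of $(W^\star,\Xi)$. Set
$$W=w_J,\quad Z=(Aw)_I,\quad U=u_{I'},\quad K=(A^\top u)_{J'},$$
$$\omega=mS+\delta G,\quad W_\perp=W-mW^\star,\quad R=K-bW^\star-\Xi .$$
Call $P=(m,\Sigma,W,Z)$ the *primal state* and $Q=(b,\Gamma,U,K)$ the *dual state*. Up to errors $O(\varepsilon)$,
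$$\begin{gathered}\mathbb E[WW^\star]=m,\quad\|W_\perp\|=\delta,\quad\mathbb E[W\Xi]=\Sigma,\quad\|Z-\omega\|_\alpha\le\Sigma,\\ \|U\|_\alpha=1,\quad\alpha\mathbb E[US]=b,\quad\alpha\mathbb E[UG]=-\Gamma,\quad\mathbb E[RW^\star]=0,\quad\|R\|\le\Gamma.\end{gathered}\tag{6}$$

Mark a normalized solution by $\circ$. It defines states $P^\circ,Q^\circ$ through
$$Z^\circ=\omega^\circ+\Sigma^\circ U^\circ,\quad K^\circ=\gamma^\circ-\hat\Sigma^\circ W^\circ,\quad b^\circ=\alpha\mathbb E[U^\circ S],\quad\Gamma^\circ=\delta^\circ\hat\Sigma^\circ .$$
These satisfy (6) exactly, with $R^\circ=-\hat\Sigma^\circ W^\circ_\perp$, $\Sigma^\circ\le\delta^\circ$ and $\Gamma^\circ\le\sqrt\alpha$. Moreover $-U^\circ\in\partial l(Y,Z^\circ)$ and $K^\circ\in\partial r(W^\circ)$.

For any primal state and any dual state, define
$$\Pi(P,Q)=\alpha\mathbb E[UZ]-\mathbb E[WK],\qquad\Delta(P,Q)=\|Z-\omega-\Sigma U\|_\alpha^2+\|\delta R+\Gamma W_\perp\|^2 .$$

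**Lemma II.1.** *$\Pi(P,Q)\le C\varepsilon-c\Delta(P,Q)$, and $\Pi(P^\circ,Q^\circ)=0$.*

*Proof.* By (6), $\Pi=-x_1-x_2+O(\varepsilon)$, where $x_1=\Sigma-\alpha\mathbb E[U(Z-\omega)]$ and $x_2=\delta\Gamma+\mathbb E[W_\perp R]$. Cauchy–Schwarz gives $x_1,x_2\ge-C\varepsilon$. Expanding the squares gives $\Delta\le2\Sigma x_1+2\delta\Gamma x_2+C\varepsilon$, with bounded coefficients. For a solution there are no errors and $x_1=x_2=0$. ∎

Now let $(w,u)$ be stationary. The Fenchel gaps
$$j_l=l(Y,Z)+l^*(Y,-U)+UZ,\qquad j_r=r(W)+r^*(K)-WK$$
are non-negative. They would vanish if $I=I'$ and $J=J'$, and only the product terms have means that depend on the coupling. Put $\varrho_y=n_y/(\alpha d\,\mathbb P(Y=y))=1+O(\varepsilon)$. Since $u\cdot Aw=A^\top u\cdot w$,
$$\alpha\mathbb E[\varrho_Yj_l]+\mathbb Ej_r=\alpha\mathbb E[\varrho_YUZ]-\mathbb E[WK]=\Pi(P,Q)+O(\varepsilon).$$
Lemma II.1 yields
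$$\Delta(P,Q)+\mathbb Ej_l\le C\varepsilon.\tag{7}$$

### II.2 Rigidity

**Lemma II.2.** *There is $\delta_0>0$ such that, for small $\varepsilon$, every normalized stationary pair and every normalized solution has $\delta\ge\delta_0$.*

*Proof.* Otherwise take a sequence of counterexamples with $\delta,\varepsilon\to0$. Let $(\tilde Z,\tilde W)$ be $((Aw)_{I'},w_{J'})$ for a pair and $(Z^\circ,W^\circ)$ for a solution. It is within $C(\delta+\varepsilon)$ of $m(S,W^\star)$. Given $Y$, the pair $(\tilde Z,U)$ is supported on a non-increasing set. The pair $(\tilde W,K)$ is supported on a non-decreasing set.

Pass to a subsequential limit in law, which preserves both support properties. In the limit $\tilde Z=\pm S$ has no atoms, so $U$ is a function of $(Y,S)$ and $\mathbb E[UG]=0$. The variables $UG$ are uniformly integrable, so $\Gamma\to0$ and $R\to0$. Thus $(\pm W^\star,bW^\star+\Xi)$ has non-decreasing support. This is impossible, because $W^\star$ is not constant and $\Xi$ is an independent Gaussian. ∎

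**Lemma II.3.** *Take a normalized stationary pair and a normalized solution, possibly for different $(l,r)$, with $\Sigma^\circ\hat\Sigma^\circ\ge\kappa$. Let $t^2=\varepsilon+\min\{\Delta(P,Q^\circ),\Delta(P^\circ,Q)\}$. Then $\|W-W^\circ\|\le Ct$.*

*Proof.* We may assume that $t$ is small. The hypothesis and Lemma II.2 give $\Sigma^\circ,\Gamma^\circ\ge c$. Put $V=W_\perp/\delta$ and $V^\circ=W^\circ_\perp/\delta^\circ$. We first show that
$$\|V-V^\circ\|+\|U-U^\circ\|\le Ct,\qquad\Sigma\ge c.\tag{8}$$
The last bound follows from the bound on $V-V^\circ$, because $\Sigma/\delta=\mathbb E[V\Xi]+O(\varepsilon)$.

- Suppose $\Delta(P,Q^\circ)\le t^2$. Its second term bounds $V-V^\circ$, so $\Sigma\ge c$. Its first term and (7) then bound $\Sigma(U-U^\circ)$.
- Suppose $\Delta(P^\circ,Q)\le t^2$. Its first term bounds $U-U^\circ$, so $\Gamma=\Gamma^\circ+O(t)\ge c$. Its second term and (7) then bound $\Gamma(V-V^\circ)$.

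This proves (8). It remains to compare $\rho=m/\delta$ with $\rho^\circ=m^\circ/\delta^\circ$.

Let $f=(\operatorname{prox}_{\Sigma l}-\mathrm{id})/\Sigma$, where $l$ is the loss of the pair. Put $U'=f(Y,Z-\Sigma U)$ and $Z'=Z-\Sigma U+\Sigma U'$. The Fenchel gap at $(Z',U')$ is zero. Adding the Fenchel inequalities at $(Z,U')$ and $(Z',U)$ gives, as in [20],
$$\Sigma(U-U')^2=(Z-Z')(U-U')\le j_l .$$
Since $f$ is $1/\Sigma$-Lipschitz, (7) and (8) give $\|U^\circ-f(Y,\omega)\|\le Ct$. So $U^\circ$ is close to a function of $(Y,\rho S+G)$.

Fix $M$ with $\mathbb P(|S|\le M,Y=y)>0$ for all $y$. Let $\bar s_y$ be the mean of $S$ on this event, and set
$$\chi=(S-\bar s_Y)\mathbf 1_{|S|\le M},\qquad\Theta=\chi\,\phi(\rho S+G)/\phi(G).$$
Then $\|\Theta\|\le C$. Integrating first over $G$ shows that $\Theta$ is orthogonal to every square-integrable function of $(Y,\rho S+G)$. Hence $|\mathbb E[\Theta U^\circ]|\le Ct$.

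Write $U^\circ=F(Y,\rho^\circ S+G)$ and $\bar F(y,x)=\mathbb EF(y,x+G)$. The mean value theorem gives
$$\mathbb E[\Theta U^\circ]=\mathbb E\big[\chi\bar F(Y,(\rho^\circ-\rho)S)\big]=(\rho^\circ-\rho)\,\mathbb E[\chi^2\bar F'(Y,\zeta)]$$
for a random $\zeta$ with $|\zeta|\le2M/\delta_0$. We have $-C\le F'\le0$ and $\alpha\mathbb E|F'(Y,\rho^\circ S+G)|=\Gamma^\circ\ge c$. So for some $y$, the integral of $|F'(y,\cdot)|$ over a fixed bounded interval is at least $c$. For this label $\bar F'\le-c$ on the range of $\zeta$, while $\bar F'\le0$ for all labels. Therefore $|\rho-\rho^\circ|\le Ct$. Since $W=mW^\star+\delta V$, the lemma follows. ∎

### II.3 Conclusion

Normalize the solution. Let $(w,u)$ be stationary for the same $(l,r)$, and put $a=|w|$ and $a'=|u|$. Let $P,Q$ be the states of $w/a$ and $u/a'$, using an arbitrary direction for a zero vector.

Add the subgradient inequality at $Z^\circ$, evaluated at $(Aw)_I$, to the one at $(Aw)_{I'}$, evaluated at $Z^\circ$. The values of $l$ cancel in conditional mean, so
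$$\mathbb E[U^\circ Z^\circ+u_I(Aw)_I\mid Y]\le\mathbb E[aU^\circ Z+a'UZ^\circ\mid Y].$$
The same argument for $r$ gives
$$\mathbb E[aK^\circ W+a'KW^\circ]+N\le\mathbb E[K^\circ W^\circ]+u\cdot Aw/d .$$
Here $N=0$ in general, and $N=\frac\lambda2\|aW-W^\circ\|^2$ in the $\ell_2$ case.

Sum the first inequality over the classes, and add the second. Weights $n_y/d$ cause an error $O(\varepsilon)(1+a+a')$, and weights $\alpha\mathbb P(Y=y)$ cause an error $O(\varepsilon)aa'$. Use the former if $a+a'\ge1$ and the latter otherwise. By Lemma II.1,
$$N+c\,a\,\Delta(P,Q^\circ)+c\,a'\Delta(P^\circ,Q)\le C\varepsilon(a+a').\tag{9}$$
In case (i), one of the two $\Delta$'s is at most $C\varepsilon$. Lemma II.3 then gives the Wasserstein bound and $|m-m^\circ|\le C\sqrt\varepsilon$. The test error is a $1/\pi$-Lipschitz function of $\arccos m$, and $\delta^\circ\ge\delta_0$. This proves (i).

For (ii), suppose $\lambda\Sigma^\circ\ge\kappa$. Here $\Sigma^\circ=\delta^\circ\in[\delta_0,1]$, so $\lambda\ge\kappa$ and $\Gamma^\circ=1-\lambda\Sigma^\circ\le1-\kappa$. If $a'>a$, then (9) gives $\|U-U^\circ\|\le C\sqrt\varepsilon$, and hence $\|K\|\ge1-\Gamma-C\varepsilon\ge\kappa/2$. Stationarity gives $a'\|K\|=\lambda a$. So $a+a'\le C\lambda a$, which also holds when $a'\le a$.

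Now (9) yields $(a-1)^2\le\|aW-W^\circ\|^2\le C\varepsilon a$. This controls both the norm and the direction. Finally, $\lambda\Sigma^\circ+\Sigma^\circ\hat\Sigma^\circ=1$, so either this argument or (i) applies with $\kappa=1/2$. ∎

## III Proof of Theorem 2.2

Constants are now absolute. Put $L=4\sqrt{\log n}$ and $\varepsilon=L^4/\sqrt d$. The hypothesis on $n$ makes $\varepsilon L^2$ as small as we need.

### III.1 Existence and size of solutions

Minimize $\frac\lambda2(\mu^2+\delta^2)+\alpha\mathbb E\ell(Z)$ over $(\mu,\delta,Z)\in\mathbb R^2\times L^2$, subject to $\|Z-\omega\|_\alpha\le\delta$, where $\omega=\mu T+\delta G$. The objective is convex, lower semicontinuous and coercive on the feasible set, so a minimizer exists.

Choose $z_0>0$ with $\ell(z_0)<\ell(0)$. The point with $\delta=1$, $Z=\max(\omega,z_0)$ and large $\mu$ is strictly feasible. A suitable multiple of it beats the origin, so the minimizer has $(\mu,\delta)\ne0$. Conic duality gives $U$ and $\beta\ge\|U\|_\alpha$ with
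$$-U\in\partial\ell(Z),\quad\lambda\mu=\alpha\mathbb E[TU],\quad\lambda\delta=\alpha\mathbb E[GU]+\beta,\quad\alpha\mathbb E[U(Z-\omega)]=\beta\delta .$$
Thus $\beta>0$. If $\delta=0$, then $Z=\mu T$ and $U$ is a function of $T$, which forces $\beta=0$. So $\delta>0$. Equality in Cauchy–Schwarz gives $\|U\|_\alpha=\beta$ and $Z-\omega=\tau U$ with $\tau=\delta/\beta$. This is (4), and $\mu>0$ because $U\ge0$.

From now on the solution is normalized to $(\rho^\circ,1,1)$, so $\lambda\le1$. Let $\bar f(x)=\mathbb Ef(x+G)$. By (5), $\rho^\circ=\alpha p_0\bar f(0)$.

**Lemma III.1.** *We have $f(0)\le C$, $c\le\rho^\circ\le C\alpha$ and $\lambda(\rho^\circ)^2\ge c/L^2$. Also $\bar f\ge\bar f(0)/2$ on $[0,x_0]$, where $x_0=c/L\le\rho^\circ$.*

*Proof.* Suppose $\bar f(0)\ge4$. Then $f(\rho^\circ T+G)\ge\bar f(0)/2$ on $\{G\le0,\ T\le1/(4\alpha p_0)\}$, an event of probability at least $c/\alpha$. The first equation of (4) gives $\bar f(0)\le C$. Hence $\rho^\circ\le C\alpha$ and $f(0)\le2\bar f(0)\le C$. Next,
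$$\frac1\alpha\le\mathbb Ef(G)^2\le f(0)^2+\int_{-\infty}^02f|f'|\Phi\le C\bar f(0),$$
so $\rho^\circ\ge c$. For $x\ge0$, splitting at $|G|=L$ gives $|\bar f'(x)|\le\mathbb E[G_-f(G)]\le L\bar f(0)+C/n\le CL\bar f(0)$. This proves the claim on $[0,x_0]$. Finally,
$$\lambda(\rho^\circ)^2=\alpha\mathbb E[\rho^\circ T\bar f(\rho^\circ T)]\ge c\,\alpha\bar f(0)x_0^2/\rho^\circ\ge c/L^2.\qquad∎$$

### III.2 The teacher fields

Let $T_i=|s_i|$, $\mathbf T=(T_i)_{i\le n}$ and $\hat{\mathbb E}F=d^{-1}\sum_i\mathbb EF(T_i,G)$. With probability at least $1-C/n$, the $T_i$ are distinct points of $(0,L]$, and every interval $I$ satisfies
$$\big|\#\{i:T_i\in I\}-n\mathbb P(T\in I)\big|\le C\big(L\sqrt{n\mathbb P(T\in I)}+L^2\big).$$
To see this, apply Bernstein's inequality to the intervals between quantiles of order $j/n$, and use monotonicity. We work on this event. If $F\ge0$ has intervals as superlevel sets, integration over the levels gives, for $0<\eta\le1$,
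$$\Big|\sum_iF(T_i)-n\mathbb EF(T)\Big|\le\eta\,n\mathbb EF(T)+CL^2\|F\|_\infty/\eta.\tag{10}$$

**Lemma III.2.** *With $\varepsilon_1=CL^2/\sqrt d$, we have $|\hat{\mathbb E}[Tf(\rho^\circ T+G)]-\lambda\rho^\circ|\le\varepsilon_1\lambda\rho^\circ$. If $|\rho/\rho^\circ-1|\le2\varepsilon_1$, then*
$$\hat{\mathbb E}f(\rho T+G)^2=1+O(\varepsilon),\qquad\hat{\mathbb E}|f'(\rho T+G)|=1-\lambda+O(\varepsilon).$$

*Proof.* Use (10) with $\eta=L/\sqrt d$. The function $t\bar f(\rho^\circ t)\mathbf 1_{t\le L}$ is a positive mixture of the functions $t\mathbf 1_{t\le x}$. The first error is therefore at most
$$C\eta\Big(\lambda\rho^\circ+\int_0^L\bar f(\rho^\circ t)\,dt\Big)+C\rho^\circ n^{-7}.$$
The last term accounts for $T>L$ and is negligible by Lemma III.1. Put $t_0=x_0/(2\rho^\circ)$. On $[t_0,1]$ we have $\alpha t\phi(t)\ge c/L$, so this part of the integral is at most $CL\lambda\rho^\circ$. The part over $[0,t_0]$ is at most twice that over $[t_0,2t_0]$. The part over $[1,L]$ is at most $L\bar f(\rho^\circ)\le CL\lambda\rho^\circ$. This proves the first claim.

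The density of $(\rho/\rho^\circ)T$ relative to that of $T$ is $1+O(\varepsilon)$ on $[0,L]$, and both laws have mass $O(n^{-2})$ beyond $L$. So the other two claims hold with $\alpha\mathbb E$ in place of $\hat{\mathbb E}$.

For $f^2$, apply (10) to the bounded monotone function $t\mapsto\mathbb Ef(\rho t+G)^2$. For $|f'|$, apply it to $t\mapsto\phi(x-\rho t)$ and integrate against $|f'(x)|\,dx$ over $x\ge-L$. This costs $C\eta(1+f(-L))\le C\varepsilon$. The range $x<-L$ contributes at most $\alpha\Phi(-L)$. ∎

### III.3 Order statistics

View the increasing and decreasing rearrangements $x^\uparrow,x^\downarrow$ of $x\in\mathbb R^n$ as step functions on $(0,n)$. Put $\langle a,b\rangle=d^{-1}\int_0^nab$ and $|a|^2=\langle a,a\rangle$. Let $\mathcal K$ be the cone of non-negative, non-increasing, square-integrable functions. Each $a\in\mathcal K$ is a mixture $\int\mathbf 1_{(0,j)}\,d\nu(j)$. Integration by parts and Cauchy–Schwarz give
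$$\int_{(0,1]}j^{3/4}\,d\nu\le C\sqrt d\,|a|,\qquad\int_{(1,n]}\sqrt j\,d\nu\le CL\sqrt d\,|a|.\tag{11}$$
Let $q_\rho$ be the increasing quantile function, on $(0,n)$, of the density $\pi_\rho(t)=\sum_i\phi(t-\rho T_i)$. Define $\Psi_a(\rho)=\langle a,q_\rho\rangle$. The error in the next lemma does not grow with $\rho$, which is what allows $n\gg d$.

**Lemma III.3.** *With probability at least $1-C/n$, a standard Gaussian $g\in\mathbb R^n$ has $\|g\|_\infty\le L$ and*
$$\big|\langle a,(\rho\mathbf T+g)^\uparrow\rangle-\Psi_a(\rho)\big|\le C\varepsilon|a|\qquad\text{for all }\rho\ge0,\ a\in\mathcal K.$$

*Proof.* Let $x=\rho\mathbf T+g$. The sum of its $j$ smallest entries is
$$M_j(\rho)=\max_t\Big\{jt-\sum_i(t-x_i)_+\Big\}.$$
Taking $t=q_\rho(j)$ gives $\mathbb EM_j\ge\int_0^jq_\rho$. With $\chi_i=\mathbf 1\{x_i\le q_\rho(j)\}$, evaluation at the maximizer $x_{(j)}$ gives
$$M_j\le\sum_i\chi_ix_i+x_{(j)}\Big(j-\sum_i\chi_i\Big).$$
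The sum $\sum_i\chi_i$ has mean $j$ and variance at most $j$. The Gaussian Poincaré inequality gives $\operatorname{Var}x_{(j)}\le1$. Thus $\mathbb EM_j\le\int_0^jq_\rho+\sqrt j$.

The function $M_j(\rho)-\rho\int_0^j\mathbf T^\uparrow$ is non-decreasing in $\rho$ and $\sqrt j$-Lipschitz in $g$. Its mean is continuous and lies in $[-n,0]$. Choose at most $n+2$ points of $[0,\infty]$ between which the mean changes by at most $1$. Gaussian concentration at these points and monotonicity give $|M_j-\mathbb EM_j|\le CL\sqrt j$ for all $j$ and $\rho$, with probability at least $1-C/n$.

Let $e=x^\uparrow-q_\rho$. Clipping the Gaussian noise at $\pm L$ changes $q_\rho$ by at most $1$ in $L^2(0,n)$. Both $x^\uparrow$ and the clipped quantile function are within $L$ of $\rho\mathbf T^\uparrow$. So $e$ has $L^2$ norm at most $CL$ on every unit interval, and $|\int_1^je|\le CL\sqrt j$ for all real $j\ge1$. Cauchy–Schwarz on $(0,1)$ and (11) on $(1,n)$ give $|\langle a,e\rangle|\le CL^2|a|/\sqrt d$. ∎

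**Lemma III.4.** *Each $\Psi_a$ is concave. Let $|a|\le2$ and $\rho_0\ge c$. Suppose that, on a subinterval of $[\rho_0/2,2\rho_0]$ of length $x\rho_0$, $\Psi_a$ is within $\eta$ of an affine function whose value at $0$ is at most $-1/3$. Then $x^2\le CL^2\eta$.*

*Proof.* Write $t_j=q_\rho(j)$, and let $v_\rho(t)$ be the variance of the $T_i$ under the weights $\phi(t-\rho T_i)/\pi_\rho(t)$. Differentiating $\int_0^jq_\rho=\sum_i[\rho T_i\Phi(t_j-\rho T_i)-\phi(t_j-\rho T_i)]$ gives
$$\Gamma_a:=\rho\Psi_a'-\Psi_a=\frac1d\int\pi_\rho(t_j)\,d\nu,\qquad-\Psi_a''=\frac1d\int\pi_\rho(t_j)v_\rho(t_j)\,d\nu\ge0 .$$

Suppose $\pi_\rho(t)\ge C'L^2$, with $C'$ large. Then $t\ge-L$. The law of $T$ given $\rho T+G=t$ is a truncated Gaussian with density at most $CL(1+\rho)$. Apply (10), with parameter $1/2$, to $\phi(t-\rho\,\cdot)$ and to its restriction to an interval $I$. The empirical weights give $I$ mass at most $CL(1+\rho)|I|+C/C'$. Hence $v_\rho(t)\ge c/(L(1+\rho))^2$.

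For the remaining $j$, Hölder's inequality gives $\pi_\rho(t_j)=-\sum_i\mathbb E[g_i\chi_i]\le Lj+j^{3/4}$. When $j\ge1$, combining this with $\pi_\rho(t_j)<C'L^2$ gives $\pi_\rho(t_j)\le CL^{3/2}\sqrt j$. By (11), these $j$ contribute at most $C\varepsilon|a|$ to $\Gamma_a$. Therefore
$$-\Psi_a''(\rho)\ge\frac{c\,(\Gamma_a(\rho)-C\varepsilon|a|)}{L^2(1+\rho)^2}.$$
On the middle third of the subinterval, concavity puts $\Psi_a'$ within $C\eta/(x\rho_0)$ of the affine slope. So $\Gamma_a\ge1/3-C\eta/x$ there. If $x\le C\eta$ we are done, because $x\le3/2$. Otherwise $\Gamma_a\ge1/4$, and the curvature bound forces $\eta\ge cx^2/L^2$. ∎

### III.4 Conclusion

Write $\hat w=\mu\theta+\sqrt d\,v$ with $v\in\theta^\perp$, and $\delta=\|v\|$. From here on $\mu,\delta$ refer to the estimator. Multiplying row $i$ by $y_i$, the margins become $z=\mu\mathbf T+Bv$, with $B$ standard Gaussian given $\mathbf T$. Stationarity reads
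$$-u_i\in\partial\ell(z_i),\qquad\lambda\mu=\mathbf T\cdot u/d,\qquad\lambda v=B^\top u/d .$$
Thus $u\ge0$, $u\ne0$ and $\mu>0$. Since $u$ and $z$ are oppositely ordered, $\langle u^\downarrow,z^\uparrow\rangle=\lambda(\mu^2+\delta^2)$.

Apply Lemma I.1, with $\mathcal C$ the set of vectors in Lemma III.3 and $\mathcal D=\{\xi:||\xi|-1|\le C\varepsilon\}$. The resulting event has probability at least $1-C/n$ and does not depend on $\ell$ or $\lambda$.

**Dual bound —** The second inequality of Lemma I.1 gives $\lambda\delta\ge(1-C\varepsilon)|u|+g'\cdot u/d$. Add $x\lambda\mu=x\mathbf T\cdot u/d$, and use the rearrangement inequality and Lemma III.3. For all $x\ge0$,
$$D_2(x):=\lambda(x\mu+\delta)-|u|-\Psi_{u^\downarrow}(x)\ge-C\varepsilon|u|.\tag{12}$$
As the $T_i$ are distinct, $\Psi_{u^\downarrow}(x)-x\langle u^\downarrow,\mathbf T^\uparrow\rangle\to0$ when $x\to\infty$. If $\delta=0$, this would give $D_2(x)\to-|u|$, contradicting (12). So $\delta>0$, and we set $\rho=\mu/\delta$.

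**Primal bound —** The first inequality of Lemma I.1 gives $|z-\delta(\rho\mathbf T+g)|\le(1+C\varepsilon)\delta$. Sorting is a contraction, so for $a\in\mathcal K$,
$$\langle a,z^\uparrow\rangle\le\delta\Psi_a(\rho)+(1+C\varepsilon)\delta|a|.\tag{13}$$
Taking $a=u^\downarrow$ shows that $D_2(\rho)\le C\varepsilon|u|$.

**Comparison with the solution —** Set $\mu'=\mu$ if $|\mu/\rho^\circ-1|\le2\varepsilon_1$, and $\mu'=\rho^\circ$ otherwise. Define
$$u^\circ=f(q_{\mu'}),\qquad z^\circ=q_{\mu'}+u^\circ,\qquad b=\Psi'_{u^\circ}(\mu')=\hat{\mathbb E}[Tf(\mu'T+G)].$$
Then $u^\circ\in\mathcal K$ and $-u^\circ\in\partial\ell(z^\circ)$. Lemma III.2 gives
$$|u^\circ|=1+O(\varepsilon),\qquad\Gamma_{u^\circ}(\mu')=1-\lambda+O(\varepsilon),\qquad(\mu-\mu')(\lambda\mu-b)\ge\tfrac\lambda2(\mu-\mu')^2 .$$
The last inequality is trivial if $\mu'=\mu$. Otherwise it follows from $|b-\lambda\mu'|\le\lambda|\mu-\mu'|/2$.

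Let $D_1(x)=bx-\Gamma_{u^\circ}(\mu')-\Psi_{u^\circ}(x)$. This is the gap between $\Psi_{u^\circ}$ and its tangent at $\mu'$, so it is convex, non-negative and zero at $\mu'$. By the definitions, (13) and Cauchy–Schwarz,
$$\begin{aligned}\langle u^\circ,z^\circ\rangle&=\mu'b+\lambda+O(\varepsilon),\\ \langle u^\circ,z^\uparrow\rangle&\le\mu b+\lambda\delta-\delta D_1(\rho)+C\varepsilon\delta,\\ \langle u^\downarrow,z^\circ\rangle&\le\lambda(\mu\mu'+\delta)-D_2(\mu')+C\varepsilon|u|.\end{aligned}$$
Monotonicity of $\partial\ell$ gives $\langle u^\downarrow-u^\circ,z^\uparrow-z^\circ\rangle\le0$. Substituting,
$$H(\mu,\delta)+D_2(\mu')\le C\varepsilon(1+\delta+|u|),\tag{14}$$
where $H(\mu,\delta)=\frac\lambda2(\mu-\mu')^2+\lambda(\delta-1)^2+\delta D_1(\mu/\delta)$. The function $H$ is convex, non-negative and zero at $(\mu',1)$.

*Case 1: $|u|\le2(1+\delta)$.* Put $x=|\mu/\mu'-1|+|\delta-1|$. By (12) and (14), $H\le C\varepsilon(1+x)$.

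At every point with $x\le1/4$ we have $H\ge cx^2/L^2$. Indeed, the first term of $H$ controls $\mu/\mu'-1$ by Lemma III.1. If $\lambda\ge1/2$, the second term controls $\delta-1$. If $\lambda<1/2$, then $\Gamma_{u^\circ}(\mu')\ge1/3$, and Lemma III.4 on the interval between $\mu'$ and $\rho$ gives $(\rho/\mu'-1)^2\le CL^2D_1(\rho)$.

By convexity, $H\ge c\min(x^2,x)/L^2$ everywhere. Since $\varepsilon L^2$ is small, we get $x\le CL\sqrt\varepsilon$.

*Case 2: $|u|>2(1+\delta)$.* Now (14) gives $D_2(\mu')\le C\varepsilon|u|$. The same bound holds at $\rho$, and $D_2$ is convex. With (12), $|D_2|\le C\varepsilon|u|$ between $\mu'$ and $\rho$.

Apply Lemma III.4 to $a=u^\downarrow/|u|$, on the part of this interval inside $[\mu'/2,2\mu']$. The affine function has value $\lambda\delta/|u|-1\le-1/2$ at $0$. Hence $|\rho/\mu'-1|\le CL\sqrt\varepsilon$.

In both cases $|\rho/\rho^\circ-1|\le CL\sqrt\varepsilon\le C(\log n)^{3/2}d^{-1/4}$. Finally, $e_g(\hat w)=\pi^{-1}\arctan(1/\rho)$, and the logarithm of this function is 1-Lipschitz in $\log\rho$. ∎
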